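# Risk Aversion and the Distribution of Optimal Wealth in Separable Markov Modulated Heston Models with Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a less risk averse investor obtains a riskier and on average larger terminal wealth when the market is incomplete and the optimal portfolio contains a hedging term. The setting is the Heston model with correlation $\rho$, where a Markov chain may drive the interest rate, the long-run variance and the scale of the volatility. We consider power investors with relative risk aversion at least one. The decisive quantity is $\kappa+\rho\chi d$, the speed of mean reversion under the minimal martingale measure. If it is nonnegative, then at every horizon optimal wealth increases with risk tolerance in the increasing convex order, and all power investors have single-peaked preferences over the optimal portfolios. If it is negative and $\rho>-1$, single-peakedness fails at long horizons. For $-1<\rho<-1/\sqrt2$ the increasing convex order also fails at long horizons immediately beyond this threshold, and on an explicit parameter range even the expected wealths are reversed. For $\rho\in(-1,-1/\sqrt2\,]\cup[0,1]$ the same threshold characterizes a stronger ordering of Diamond–Stiglitz type.

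## 1 Introduction

This paper studies how the law of optimal terminal wealth depends on risk aversion in a market with stochastic volatility, leverage and Markov switching.

Since Merton [15], optimal portfolios have been split into a mean-variance term and a hedging term. For the Heston model [8] both are known explicitly, see [10, 12, 14]. Escobar, Neykova and Zagst [7] added a Markov chain and solved the problem with leverage under a separability condition. In simulations they observed that optimal wealth spreads out as risk aversion decreases. Such a property is taken for granted whenever funds are arranged on a scale from conservative to aggressive.

Dybvig and Wang [6] made it precise. In a complete market, the payoff of the less risk averse investor dominates in the increasing convex order. Beiglböck, Muhle-Karbe and Temme [2] carried this over to complete continuous-time models and showed that it is fragile under incompleteness. They recovered it for power investors when returns have conditionally independent increments, which covers stochastic volatility without leverage. In that case there is no hedging term. Portfolio weights in markets with deterministic coefficients are compared in [20]. We know of no earlier ordering result for an incomplete stochastic volatility model with a hedging term.

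Our contribution is such a result for the separable model of [7], with its exact threshold. Let the variance $X$ have mean reversion $\kappa$ and volatility $\chi$, and let $d\sqrt X$, $d>0$, be the market price of risk. For relative risk aversions at least one we prove the following.

- If $\kappa+\rho\chi d\ge0$, the Dybvig–Wang order holds at every horizon, and each power investor has single-peaked preferences over the optimal portfolios (Theorem 4.4).
- If in addition $\rho\ge0$ or $\chi d\le2|\rho|\kappa$, the comparison extends to all investors, of power type or not, who are less risk averse than both or more risk averse than both. This extra condition is automatic for $\rho\le-1/\sqrt2$.
- If $\kappa+\rho\chi d<0$ and $\rho>-1$, single-peakedness fails at long horizons (Theorem 4.5).
- For $-1<\rho<-1/\sqrt2$ the threshold is also sharp for the Dybvig–Wang order. On an explicit parameter range, an investor who is slightly more risk averse than the logarithmic one always holds less stock and yet has a larger expected terminal wealth at long horizons.

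The results do not need more than one regime, so they apply to the ordinary Heston model too.

The proofs differentiate the moments of optimal wealth with respect to risk aversion and identify the derivative, up to a rational factor, as the Laplace transform of a positive measure. Weighting by the utility of optimal wealth follows the sensitivity analysis of [13]. Two further ingredients are transform versions of ideas from option pricing: monotonicity of prices in the variance [17] and comparison by time change [9].

Section 2 introduces the model and the orders. Section 3 reduces them to properties of one linear ODE. Section 4 contains the main results, and Section 5 treats the parameters of [7]. Section 6 concludes. Two proofs are placed in the appendices.

## 2 Model and optimization problem

Let $\mathcal{MC}$ be an observable Markov chain with finitely many states. Let $W_P,W_X$ be Brownian motions with correlation $\rho\in[-1,1]$, independent of the chain. The market is
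$$
\begin{aligned}
\mathrm dP_0&=P_0\,r(\mathcal{MC})\,\mathrm dt,\\
\mathrm dP_1&=P_1\big[r(\mathcal{MC})\,\mathrm dt+\sigma_P(X,\mathcal{MC})\,(d\sqrt X\,\mathrm dt+\mathrm dW_P)\big],\\
\mathrm dX&=\kappa\big(\theta(\mathcal{MC})-X\big)\mathrm dt+\chi\sqrt X\,\mathrm dW_X,\qquad X(0)=x_0 .
\end{aligned}\tag{2.1}
$$
Here $\kappa,\chi,d,x_0>0$, the inequality $2\kappa\theta\ge\chi^2$ holds in each state, and $\sigma_P$ is positive and continuous for $x>0$. The choice $\sigma_P=\nu(\mathcal{MC})\sqrt X$ is the model $\mathrm{SMMH}^\rho$ of [7]. The choice $\sigma_P=1/\sqrt X$ with one regime is the market of [4].

An investor with initial wealth 1 and parameter $\delta<1$ chooses the proportion $\pi$ held in the stock to maximize $\mathbb E[U_\delta(V^\pi(T))]$. We write
$$
U_z(v)=v^z/z\quad(z\ne0),\qquad U_0=\log,\qquad R=1-\delta,\qquad \bar\rho^2=1-\rho^2 .
$$
Replacing $(X,\theta,d)$ by $(X/\chi^2,\theta/\chi^2,\chi d)$ reduces the model to $\chi=1$. **All computations use $\chi=1$.** The main theorems are stated for general $\chi$.

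A dot denotes differentiation in the time to maturity $s$. Define $D$ and $a$ by
$$
\dot D=\tfrac12D^2-\kappa D+\frac{\delta}{2R}(d+\rho D)^2,\quad D(0)=0,\qquad a=\frac{d+\rho D}{R}.\tag{2.2}
$$
For $\delta\le0$ the right-hand side is a strictly convex quadratic that is nonpositive at $0$. Hence $D$ exists globally, is nonincreasing, and converges to the smaller root. Moreover $a>0$. This is clear for $\rho\le0$, and for $\rho>0$ it holds because the quadratic is positive at $-d/\rho$.

For real $z$ consider also
$$
\dot B=\tfrac12B^2+(z\rho a-\kappa)B+zad+\tfrac12z(z-1)a^2,\qquad B(0,z)=0.\tag{2.3}
$$
Let $I_\delta$ be the set of $z$ for which the solution exists on $[0,T]$. Substitution shows that $B(\cdot,\delta)=D$.

**Lemma 2.1 (Optimal wealth and its moments).** *Suppose that $D$ exists on $[0,T]$. Then $\bar\pi(t)=a(T-t)\sqrt{X(t)}/\sigma_P$ is optimal. Let $V_\delta$ be its terminal wealth. The set $I_\delta$ is an open interval, it equals $\{z:\mathbb E[V_\delta^z]<\infty\}$, and on it*
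$$
\mathbb E[V_\delta^z\mid\mathcal{MC}]=\exp\Big\{z\!\int_0^T\! r(\mathcal{MC})\,\mathrm dt+x_0B(T,z)+\kappa\!\int_0^T\!\theta(\mathcal{MC}(T-s))B(s,z)\,\mathrm ds\Big\}.\tag{2.4}
$$
*Formula (2.4) also holds when $\theta=0$.*

The strategy is the one found in [7], and the moment criterion is of the type studied in [1]. Appendix A contains a proof, since we need parameters outside the range treated in [7].

**Definition 2.2 (Orders).** For $\delta_1<\delta_2$ we consider three properties.

- **(DW)** $\mathbb E[h(V_{\delta_1})]\le\mathbb E[h(V_{\delta_2})]$ for every nondecreasing convex $h$.
- **(SP)** $\mathbb E[U_z(V_{\delta_1})]\le\mathbb E[U_z(V_{\delta_2})]$ for all $z\ge\delta_2$, and the reverse inequality holds for all $z\le\delta_1$.
- **(DS)** $\mathbb E[\phi(V_{\delta_1})]\le\mathbb E[\phi(V_{\delta_2})]$ for all $\phi=h\circ U_{\delta_2}$ with $h$ nondecreasing and convex. The reverse inequality holds for all $\phi=h\circ U_{\delta_1}$ with $h$ nondecreasing and concave.

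Infinite expectations are allowed.

Property (DW) is the order of [6]. Property (SP), for all pairs, says that power investors have single-peaked preferences over the family $(V_\delta)$. Property (DS) is a comparison in the sense of Diamond and Stiglitz [5] and Meyer [16]. It says that anyone with relative risk aversion at most $1-\delta_2$ prefers $V_{\delta_2}$, and anyone with relative risk aversion at least $1-\delta_1$ prefers $V_{\delta_1}$. It implies the other two.

## 3 Transform approach

Fix $\delta$ and put
$$
m=z-\delta,\qquad \bar B=B-D,\qquad k=\kappa-D-\delta\rho a .
$$
Subtracting (2.2) from (2.3) and using $d+\rho D=Ra$ gives
$$
\dot{\bar B}=\tfrac12\bar B^2+(m\rho a-k)\bar B+\tfrac12m(m+1)a^2.\tag{3.1}
$$
Thus $\bar B$ vanishes at $m=0$ and at $m=-1$. In particular $\delta-1\in I_\delta$. Define, with continuous extension at these two points,
$$
b=\frac{\bar B}{m},\qquad H=\frac{\bar B}{m(m+1)},\qquad \eta=b\big|_{m=0},\qquad C=\frac{\partial_z\bar B-\eta}{m}.
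$$
By (3.1),
$$
\dot\eta+k\eta=\tfrac12a^2,\qquad\eta(0)=0,\tag{3.2}
$$
so $\eta\ge0$. Differentiating (2.2) shows that $\partial_\delta D$ also solves (3.2). Therefore
$$
\partial_\delta a=\omega/R,\qquad\text{where }\omega=a+\rho\eta.\tag{3.3}
$$

The linearization of (2.3) is the operator
$$
\mathcal Af=\dot f-\Lambda f,\qquad \Lambda=B+z\rho a-\kappa=\bar B+m\rho a-k .
$$
Put $w(u,s)=\exp\int_u^s\Lambda$ and $\mathcal Sf(s)=\int_0^sw(u,s)f(u)\,\mathrm du$. Then
$$
f(s)=f(0)w(0,s)+\mathcal S\mathcal Af(s).
$$

Differentiating (2.3) in $\delta$ at fixed $z$ gives
$$
\mathcal A\,\partial_\delta B=z\,\partial_\delta a\,\big(d+\rho B+(z-1)a\big)=\frac{zm}{R}\,\omega(a+\rho b).
$$
Our central object is therefore
$$
G=\mathcal S\big[\omega(a+\rho b)\big].\tag{3.4}
$$
Since $r$ and $\theta$ are bounded, we may differentiate the expectation of (2.4). This yields
$$
\partial_\delta\mathbb E[V_\delta^z]=\frac{zm}{R}\,\mathcal G_\delta(z),\qquad
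\mathcal G_\delta(z)=\mathbb E\Big[V_\delta^z\Big\{x_0G(T,z)+\kappa\!\int_0^T\!\theta(\mathcal{MC}(T-s))G(s,z)\,\mathrm ds\Big\}\Big].\tag{3.5}
$$

For an open interval $I$, let $\mathcal P(I)$ be the class of finite functions $z\mapsto\int e^{zy}N(\mathrm dy)$ on $I$, where $N$ is a positive measure on $\mathbb R$. This class is a convex cone and is closed under products.

By Widder's theorem [19, Ch. VI, §21], a continuous $f$ belongs to $\mathcal P(I)$ exactly when all matrices $\big(f(\frac{z_i+z_j}{2})\big)_{i,j}$ are positive semidefinite. Hence pointwise limits and positive mixtures of members are members, provided they are continuous. Note that $1/|z-\alpha|$ belongs to the class on either side of $\alpha$. Membership of a function of $(s,z)$ means membership for each $s\in[0,T]$.

**Lemma 3.1 (Positive building blocks).** *The function $B$ is convex in $z$, and $H$, $C$ and $w(u,s)$ belong to $\mathcal P(I_\delta)$. Consequently $\mathcal S$ preserves $\mathcal P(I)$ for every open interval $I\subset I_\delta$.*

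**Proof.** Use (2.4) with $r=\theta=0$, horizon $s$ and initial value $x$. It shows that $e^{xB(s,\cdot)}$ is a moment generating function for every $x>0$. The underlying law is therefore infinitely divisible.

The Lévy–Khintchine formula holds wherever the moment generating function is finite [18, Thm. 25.17]. Differentiating it twice gives $\partial_z^2B\in\mathcal P(I_\delta)$. Regard $\bar B$ as a function of $m$. Since $H$ is its second divided difference at $m,0,-1$,
$$
H=\iint_{u,v\ge0,\ u+v\le1}\bar B''(um-v)\,\mathrm du\,\mathrm dv,\qquad C=\int_0^1\bar B''(um)\,\mathrm du .
$$
All the integrands belong to $\mathcal P(I_\delta)$.

Finally, Riemann sums express $w(u,s)$ as a limit of products of functions $\exp\{h(B+z\rho a-\kappa)\}$ with $h>0$. Each of these belongs to $\mathcal P(I_\delta)$. $\square$

**Theorem 3.2 (Verification result for the orders).** *Let $\delta_1<\delta_2<1$. Suppose that, for every $\delta\in[\delta_1,\delta_2]$, the function $D$ exists on $[0,T]$ and the respective condition below holds.*

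*i) If $G\ge0$ on $[0,T]\times I_\delta$, then (SP) holds.*

*ii) If $\frac{m}{z-1}G\in\mathcal P(I_\delta\cap(1,\infty))$ whenever this interval is nonempty, then (DW) holds.*

*iii) If $G\in\mathcal P(I_\delta)$, then (DS) holds.*

The proof is in Appendix B. For $\rho=0$ we have $G=\mathcal S[a^2]$, and iii) applies at once. With leverage the term $\rho b$ appears in (3.4). It corresponds to the two tails of a Lévy measure taken with opposite signs, so the integrand is no longer a positive transform.

## 4 Ordering results

We first collect identities for the coefficients. We then treat the two signs of $\rho$, which need different arguments, and finally show that the threshold is sharp.

### 4.1 Identities for the coefficients

Set
$$
c=\rho\kappa d+\tfrac12d^2,\qquad q=k+\rho a=\kappa+\rho d-\bar\rho^2D .
$$
Differentiating (2.2) in $s$ gives $\ddot D=-k\dot D$. Thus
$$
\ddot a=-k\dot a,\qquad \dot k=-(1+\delta\rho^2/R)\dot D,\qquad\dot q=-\bar\rho^2\dot D.\tag{4.1}
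$$
For $\delta\le0$, both $k$ and $q$ are therefore nondecreasing. Also $\dot a(0)=\frac12\delta\rho\,a(0)^2$.

Substituting $\rho D=Ra-d$ into (2.2) gives
$$
\rho\dot a=\tfrac12(R+\delta\rho^2)a^2-(d+\kappa\rho)a+c/R .
$$
Combining this with the definition of $k$, and with (2.3), we obtain respectively
$$
\rho(\dot a+ka)=c/R-\tfrac12(\rho^2+R\bar\rho^2)a^2,\tag{4.2}
$$
$$
\dot\Lambda=\tfrac12\Lambda^2+Y,\qquad Y=\tfrac12\bar\rho^2a^2zm+cz/R-\tfrac12\kappa^2.\tag{4.3}
$$

### 4.2 Nonnegative or perfect correlation

**Proposition 4.1 (Positivity on the two half-lines).** *Let $\delta\le0$, and let $\rho\ge0$ or $\rho=-1$. Then $G\in\mathcal P(I_\delta)$.*

**Proof.** If $g$ depends on $s$ only, then
$$
\mathcal Ag=\dot g+kg-mg(b+\rho a).\tag{4.4}
$$
By (3.1), $\mathcal A\,\partial_z\bar B=\rho a\bar B+(m+\frac12)a^2$. Together with (4.4) for $g=\eta$, this gives $\mathcal AC=a\omega+(\rho a+\eta)b$. Hence $\mathcal A(G-C)=-\bar\rho^2\eta b$. We obtain two representations:
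$$
G=\bar\rho^2\mathcal S[a\omega]+\rho\,\mathcal S[\omega(b+\rho a)],\tag{4.5}
$$
$$
G=C+\rho\bar\rho^2\mathcal S[a\eta]-\bar\rho^2\mathcal S[\eta(b+\rho a)].\tag{4.6}
$$
If $\rho=-1$, then $G=C$ and Lemma 3.1 applies.

Let $\rho\ge0$. By (4.4),
$$
\mathcal S[g(b+\rho a)]=\frac{\Phi_g(m)-\Phi_g(0)}{m},\qquad \Phi_g=g(0)w(0,s)+\mathcal S[\dot g+kg].
$$
Suppose that $\Phi_g(m)=\int e^{my}N(\mathrm dy)$ with $N\ge0$. Then this quotient is the transform of the function that equals $N((y,\infty))$ for $y>0$ and $-N((-\infty,y])$ for $y<0$.

This applies to $g=\eta$ by (3.2). It also applies to $g=\omega$. Indeed, $\omega>0$ and
$$
\dot\omega+k\omega=\dot a+ka+\tfrac12\rho a^2.\tag{4.7}
$$
The function $\dot a+ka$ has derivative $\dot ka\ge0$ and initial value $a(0)(\kappa-\frac12\delta\rho a(0))>0$. So (4.7) is positive.

Thus $G$ is the Laplace transform of a signed measure, which is unique. By (4.5) this measure is positive on $[0,\infty)$. By (4.6) it is positive on $(-\infty,0]$. $\square$

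### 4.3 Negative correlation

Let $-1<\rho<0$. The following identities hold for every $\delta<1$, as long as $D$ exists and $a>0$. Put
$$
\mu=\dot a/a,\qquad\lambda=\omega/a,\qquad\xi=2\lambda-1,\qquad J=\lambda q-\dot\lambda .
$$
From (4.1), (4.7) and $\rho a=q-k$ we get
$$
\dot\mu=-(k+\mu)\mu,\qquad\dot\xi=q+\mu-(k+\mu)\xi,\qquad 2J=(k+q+\mu)\xi-\mu.\tag{4.8}
$$
Here $\xi(0)=1$, and $\xi\le1$ because $\rho\eta\le0$.

Equation (3.1) says that
$$
\dot H=\tfrac12m(m+1)H^2+(m\rho a-k)H+\tfrac12a^2.\tag{4.9}
$$
Hence $\mathcal AH=\frac12a^2-\frac12m(m+1)H^2$. Adding the two equations removes the quadratic term and gives the key identity
$$
a(a+\rho b)=\mathcal AH+\dot H+qH.\tag{4.10}
$$
Multiply by $\lambda$, use $\lambda\mathcal AH=\mathcal A(\lambda H)-\dot\lambda H$, and apply $\mathcal S$. The result is
$$
G=\lambda H+\mathcal S\big[JH+\lambda\dot H\big].\tag{4.11}
$$
It remains to control the scalar weights and $\dot H$.

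**Lemma 4.2 (Signs of the weights).** *Let $-1<\rho<0$, $\delta\le0$ and $\kappa+\rho d\ge0$. Then $\mu\ge0$, $\lambda>\frac12$, $J>0$ and $a\le d$.*

**Proof.** Since $D\le0$ and $\dot D\le0$, we have $q\ge0$, $k=q-\rho a>0$ and $\mu\ge0$. By (4.8), $\dot\mu\le0$ and $\xi>0$. In particular $\lambda>\frac12$.

Next, $\dot\xi=2(\lambda q-J)\ge-2J$. Therefore
$$
2\dot J=(\dot k+\dot q)\xi-\dot\mu(1-\xi)+(k+q+\mu)\dot\xi\ \ge\ -2(k+q+\mu)J .
$$
As $2J(0)=k(0)+q(0)>0$, it follows that $J>0$.

Finally, $\omega>0$ for every $\delta\le0$. By (3.3), $a$ is at most its value for $\delta=0$, which is $d$. $\square$

**Proposition 4.3 (Positivity with negative correlation).** *Under the assumptions of Lemma 4.2, the conditions in Theorem 3.2 i) and ii) hold. If also $d\le2|\rho|\kappa$, the condition in iii) holds.*

**Proof.** Differentiating (4.3) gives $\mathcal A\dot\Lambda=\bar\rho^2a\dot a\,zm$. By (2.3) and the value of $\dot a(0)$,
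$$
\dot\Lambda(0)=\tfrac12a(0)^2z(z+R-\delta\bar\rho^2).
$$
Since $\Lambda=m(m+1)H+(m+1)\rho a-q$, we obtain
$$
m(m+1)\dot H=\tfrac12a(0)^2z(z+R-\delta\bar\rho^2)\,w(0,s)+zm\,\mathcal S[\bar\rho^2a\dot a]+(m+1)|\rho|\dot a+\dot q.\tag{4.12}
$$

*Condition i).* For $z>0$ we have $m>0$, and every term on the right of (4.12) is nonnegative. Hence $\dot H\ge0$, and (4.11) gives $G\ge0$.

For $z\le0$, convexity of $B$ gives $a+\rho b\ge(a+\rho b)|_{z=0}$. The last quantity equals $(d-a)/|\delta|$ if $\delta<0$, and $\omega$ if $\delta=0$. It is nonnegative in both cases, so (3.4) gives $G\ge0$.

*Condition ii).* Note that $m+1=z+R$. Divide (4.12) by $(z-1)(z+R)$. Up to nonnegative constants, the four rational factors on the right become
$$
\Big(1+\frac1{z-1}\Big)\Big(1+\frac{|\delta|\bar\rho^2}{z+R}\Big),\qquad 1+\frac{R}{(z-1)(z+R)},\qquad\frac1{z-1},\qquad\frac1{(z-1)(z+R)} .
$$
For the second we used $zm=(z-1)(z+R)+R$. All four belong to $\mathcal P((1,\infty))$. Hence $\frac m{z-1}\dot H\in\mathcal P(I_\delta\cap(1,\infty))$.

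The same holds for $\frac m{z-1}H=(1+\frac R{z-1})H$. Now apply (4.11).

*Condition iii).* Differentiating (4.9) and using (4.10) gives
$$
\mathcal A\dot H=\dot a(a+\rho b)-\dot qH=\mu(\mathcal AH+\dot H+qH)-\dot qH .
$$
Put $F=\dot H-\mu H$. By the first equation in (4.8),
$$
\mathcal A(F/a)=\Gamma H/a,\qquad F(0)=\tfrac12a(0)^2,\qquad\Gamma=\mu(k+q+2\mu)-\dot q.\tag{4.13}
$$
Equations (4.1) and (4.2) give
$$
k+q+2\mu=\frac{2c-\bar\rho^2(Ra)^2}{\rho Ra},\qquad\Gamma=\frac{2c\mu}{\rho Ra}.\tag{4.14}
$$
If $d\le2|\rho|\kappa$, then $c\le0$ and so $\Gamma\ge0$. By (4.13), $F\in\mathcal P(I_\delta)$. The same follows for $\dot H=F+\mu H$, and then for $G$ by (4.11). $\square$

**Theorem 4.4 (Ordering of optimal wealth).** *Consider Model (2.1) with $\kappa+\rho\chi d\ge0$ or $\rho=-1$. Then (DW) and (SP) hold for every $T>0$ and all $\delta_1<\delta_2\le0$.*

*Property (DS) holds as well if $\rho\notin(-1/\sqrt2,0)$ or $\chi d\le2|\rho|\kappa$.*

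**Proof.** Combine Theorem 3.2 with Propositions 4.1 and 4.3. For $-1<\rho\le-1/\sqrt2$, the assumption gives $\chi d\le\kappa/|\rho|\le2|\rho|\kappa$. $\square$

### 4.4 Sharpness of the threshold

**Theorem 4.5 (Failure beyond the threshold).** *Consider Model (2.1) with $\rho>-1$ and $\kappa+\rho\chi d<0$.*

*i) There are $\delta_2\le0$ and $z>0$ such that, for every sufficiently large $T$ and all $\delta_1<\delta_2$ close enough to $\delta_2$,*
$$
\mathbb E[V_{\delta_2}^z]<\mathbb E[V_{\delta_1}^z]<\infty.\tag{4.15}
$$
*Thus (SP) and (DS) fail.*

*ii) Suppose that $-1<\rho<-1/\sqrt2$ and*
$$
\frac1{|\rho|}<\frac{\chi d}{\kappa}<\min\Big\{\frac2{|\rho|},\frac1{\sqrt2-|\rho|}\Big\}.\tag{4.16}
$$
*Then one can take $\delta_2=0$ and $z>1$, so (DW) fails.*

*iii) If in addition $\chi d/\kappa>2|\rho|$, one can take $\delta_2=0$ and $z=1$. The investor $\delta_1$ then holds a smaller positive proportion of stock at all times and has the larger expected terminal wealth.*

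*The ranges in ii) and iii) are nonempty for every $\rho\in(-1,-1/\sqrt2)$.*

**Proof.** The assumptions force $\rho<0$. For $\delta\le0$ let $a_\infty$ and $k_\infty$ be the limits of $a$ and $k$ as $s\to\infty$. They are positive and continuous in $\delta$.

At $\delta=0$ we have $|\rho|a_\infty/k_\infty=|\rho|d/\kappa>1$. As $\delta\to-\infty$, the roots of the quadratic in (2.2) stay bounded because $\rho^2<1$. Hence $a_\infty\to0$. Also, (4.3) at $z=\delta$ gives
$$
k_\infty^2=\kappa^2-2\delta c/R\ \longrightarrow\ (\kappa+\rho d)^2+\bar\rho^2d^2>0 .
$$
We can therefore fix $\delta=\delta_2\le0$ with
$$
1<|\rho|a_\infty/k_\infty<2.\tag{4.17}
$$
By (3.2), $\omega$ converges to $\omega_\infty=a_\infty\big(1-|\rho|a_\infty/(2k_\infty)\big)>0$.

By (3.1) and (4.3), the limit of $-2Y$ is
$$
Q(z)=(k_\infty+m|\rho|a_\infty)^2-m(m+1)a_\infty^2 .
$$
This is a strictly concave quadratic, positive at $z=\delta$ and at $z=0$. Let $z_+>0$ be its larger root.

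For $0<z<z_+$ we have $Y\le-Q(z)/2<0$, because $a$ is nondecreasing. Also $\Lambda(0)<0$. Hence the solution of (4.3) stays negative, exists globally and converges to $-\sqrt{Q(z)}$. Since $\dot G=\Lambda G+\omega(a+\rho b)$, it follows that
$$
\lim_{s\to\infty}G(s,z)=\frac{\omega_\infty}{\sqrt{Q(z)}}\Big[\bar\rho^2a_\infty-\frac{|\rho|\,(k_\infty-\sqrt{Q(z)})}{m}\Big].\tag{4.18}
$$

Let $m^\circ=|\rho|k_\infty/(\bar\rho^2a_\infty)>0$. By (4.17),
$$
Q(\delta+m^\circ)=k_\infty(k_\infty-|\rho|a_\infty)/\bar\rho^2<0 .
$$
Thus $z_+-\delta<m^\circ$, and the bracket in (4.18) is negative for $z$ slightly below $z_+$. Fix such a $z$.

The function $\theta$ is bounded above and away from zero. So the expression in braces in (3.5) tends to $-\infty$ as $T\to\infty$, uniformly over the paths of the chain. For large $T$ we get $\partial_\delta\mathbb E[V_\delta^z]<0$ at $\delta_2$. This proves i).

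Under (4.16), condition (4.17) holds at $\delta=0$. Moreover $Q(1)=(\kappa+|\rho|d)^2-2d^2>0$, so $z_+>1$. This proves ii).

For iii), take $\delta=0$ and $z=1$. The bracket in (4.18) is
$$
|\rho|\sqrt{Q(1)}-\big(|\rho|\kappa-\bar\rho^2d\big).
$$
The term in parentheses is positive, because $d/\kappa<1/(\sqrt2-|\rho|)<|\rho|/\bar\rho^2$. Furthermore,
$$
\big(|\rho|\kappa-\bar\rho^2d\big)^2-\rho^2Q(1)=d\,(d-2|\rho|\kappa)>0 .
$$
Hence the bracket is negative, and (4.15) follows as before. At $\delta=0$ we have $\omega\ge\omega_\infty>0$. The statement on the proportions then follows from (3.3).

Finally, $1/|\rho|<2|\rho|<2/|\rho|$ and $2|\rho|(\sqrt2-|\rho|)=1-(\sqrt2|\rho|-1)^2<1$. So both ranges are nonempty. $\square$

Theorems 4.4 and 4.5 together give the following characterization.

**Corollary 4.6 (Exact threshold).** *Let $\rho>-1$. Then (SP) holds for all $T>0$ and all $\delta_1<\delta_2\le0$ if and only if $\kappa+\rho\chi d\ge0$. If $\rho\notin(-1/\sqrt2,0)$, the same equivalence holds for (DS).*

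## 5 Example: the calibrated Markov modulated Heston model

### 5.1 The parameters of Escobar, Neykova and Zagst

The numerical study in [7] uses
$$
\kappa=4,\qquad\chi=0.35,\qquad d=1.7,\qquad\rho=-0.8,\tag{5.1}
$$
with $T=5$ and the two investors $\delta=-1$ and $\delta=0.3$. Here $\kappa+\rho\chi d=3.524$, so Theorem 4.4 gives (DS) for all nonpositive exponents and all horizons. Our identities also reach the second investor.

**Corollary 5.1 (Ordering for the calibrated model).** *Under (5.1), property (DS) holds for all $\delta_1<\delta_2\le0.3$ and all $T\le5$.*

**Proof.** By Proposition 4.3 and Theorem 3.2, it suffices to show that $G\in\mathcal P(I_\delta)$ for $0<\delta\le0.3$. After normalization, $d=0.595$ and $-1.73<c<0$.

The right-hand side of (2.2) is positive at $D=0$ and negative at $D=0.1$. So $D$ increases and stays below $0.1$. It follows that $a$ decreases, $Ra\ge0.515$ and $k>q>3.4$.

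We also have $|\mu(0)|=\delta|\rho|d/(2R)\le0.102$. By (4.8), $|\mu|$ decreases, so $q+\mu>0$ and
$$
\xi(s)\ge\exp\Big\{-\int_0^s(k+\mu)\Big\}=\frac{|\mu(s)|}{|\mu(0)|}.\tag{5.2}
$$
In particular $\frac12<\lambda\le1$.

Fix $s_0\le T$ and put $g(s)=\int_s^{s_0}\omega$ for $s\le s_0$. Then $0\le g/a\le T$. By (4.13), $\mathcal A(gF/a)=-\lambda F+g\Gamma H/a$. Inserting this into (4.11) gives, at $s=s_0$,
$$
G=\lambda H+\tfrac12g(0)a(0)w(0,s_0)+\mathcal S\big[(J+\lambda\mu+g\Gamma/a)H\big].
$$
By (4.8), $J+\lambda\mu=\frac12(k+q+2\mu)\xi$. In view of (4.14) and (5.2), the weight inside $\mathcal S$ is nonnegative provided that
$$
2T|\mu(0)|\le1+\frac{\bar\rho^2(Ra)^2}{2|c|}.
$$
The left side is at most $1.02$, and the right side exceeds $1.027$. Lemma 3.1 completes the proof. $\square$

### 5.2 Discussion of the results

Corollary 5.1 gives an exact meaning to the spreading seen in the histograms of [7]. It holds for every intensity matrix and every admissible choice of $r$, $\theta$ and $\nu$.

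Suppose that the portfolios $V_\delta$, $\delta\le0$, are offered as funds. Under (DS), a client whose relative risk aversion varies between $1-\delta_2$ and $1-\delta_1$ loses nothing by considering only the funds with $\delta\in[\delta_1,\delta_2]$. Under (SP), consider an odd number of power investors with nonpositive exponents who must share one fund. By the median voter argument [3], no majority strictly prefers another fund to that of the median member.

The reversal comes from the factor $a+\rho b$ in (3.4). With negative correlation, an additional position in the stock gains when the variance falls. Future investment opportunities are then poor, so the gain is reinvested at a low return. For example, take $\rho=-0.9$ and $\chi d/\kappa=1.9$. Theorem 4.5 iii) applies, and at long horizons this effect outweighs the positive risk premium.

## 6 Conclusion

In the separable Markov modulated Heston model, and for relative risk aversions at least one, the Dybvig–Wang order survives incompleteness and hedging demand whenever $\kappa+\rho\chi d\ge0$. For $\rho>-1$ this condition is necessary and sufficient for single-peaked preferences at all horizons. If also $\rho\notin(-1/\sqrt2,0)$, it is necessary and sufficient for the Diamond–Stiglitz ordering.

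Some cases remain open. We have not decided (DS) for $-1/\sqrt2<\rho<0$ with $2|\rho|\kappa<\chi d\le\kappa/|\rho|$. For $\rho>-1$, we have not decided (DW) beyond the threshold outside the range (4.16). Risk aversions below one are covered only by Corollary 5.1, and models in which $\kappa$, $\chi$ or $d$ switch are not covered.

## Appendix A. Proof of Lemma 2.1

Condition on the path of the chain. For $0<\varepsilon\le2\kappa$, Itô's formula shows that
$$
\exp\Big\{\varepsilon X(t)-\varepsilon\kappa\int_0^t\theta\,\mathrm du\Big\}
$$
is a nonnegative local supermartingale. Hence $\sup_{t\le T}\mathbb E[e^{\varepsilon X(t)}\mid\mathcal{MC}]<\infty$.

Let $g_1,g_2$ be bounded and deterministic. By Jensen's inequality, $\int\sqrt X(g_1\,\mathrm dW_P+g_2\,\mathrm dW_X)$ satisfies Novikov's condition on all sufficiently short intervals. Its stochastic exponential is therefore a martingale [11, Cor. 3.5.14].

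The wealth of $\bar\pi$ satisfies
$$
\mathrm dV/V=r\,\mathrm dt+a(T-t)\sqrt X\,(d\sqrt X\,\mathrm dt+\mathrm dW_P).
$$
For $z\in I_\delta$ put
$$
L_z(t)=V(t)^z\exp\Big\{B(T-t,z)X(t)+\int_t^T\big(zr+\kappa\theta B(T-u,z)\big)\mathrm du\Big\}.
$$
By (2.3), $\mathrm dL_z/L_z=\sqrt X(za\,\mathrm dW_P+B\,\mathrm dW_X)$. So $L_z$ is a martingale, which proves (2.4). Positivity of $\theta$ was not used.

The set $I_\delta$ is open and contains $0$. Let $z^*$ be a finite endpoint of its component containing $0$. As $z\to z^*$ inside this component, $\dot B$ is bounded below uniformly. The supremum of $B$ over $[0,T]$ tends to infinity, since otherwise a solution would exist for $z^*$. Thus $B(T,z)\to\infty$, and (2.4) gives $\mathbb E[V_\delta^z]\to\infty$.

Since $V_\delta^z\le1+V_\delta^{z^*}$, the moment of order $z^*$ is infinite. The orders of the finite moments form an interval, so the description of $I_\delta$ follows.

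For any strategy $\pi$, the process $L_\delta V^\pi/V$ has relative drift
$$
(\pi\sigma_P-a\sqrt X)\sqrt X\,(d-a+\delta a+\rho D)=0 .
$$
It is therefore a nonnegative supermartingale. Averaging over the chain gives $\mathbb E[U_\delta'(V_\delta)(V^\pi(T)-V_\delta)]\le0$. Concavity of $U_\delta$ proves optimality. $\square$

## Appendix B. Proof of Theorem 3.2

**A continuation argument.** The set $\{(\delta,z):z\in I_\delta\}$ is relatively open, and $V_\delta$ is continuous in probability in $\delta$. For continuous $h\ge0$, Fatou's lemma shows that $f(\delta)=\mathbb E[h(V_\delta)]$ is lower semicontinuous.

Suppose that $\{f<\infty\}$ is relatively open and that $f$ is locally nondecreasing there. Then $f(\delta_1)\le f(\delta_2)$. This is trivial if $f(\delta_2)=\infty$. Otherwise $f\le f(\delta_2)$ on the component of $\{f<\infty\}$ containing $\delta_2$. By lower semicontinuity this component is also closed, so it is all of $[\delta_1,\delta_2]$.

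**Part i).** Wherever $z\in I_\delta$, equation (3.5) gives
$$
\partial_\delta\mathbb E[U_z(V_\delta)]=\frac{z-\delta}{R}\,\mathcal G_\delta(z).
$$
For $z=0$ this follows by differentiating (3.5) in $z$.

If $\delta_2\le z\le0$ or $0\le z\le\delta_1$, then $z\in I_\delta$ throughout, and we integrate. In the other cases of (SP) we have $z\ne0$ and $z(z-\delta)\ge0$. The continuation argument then applies to $h(v)=v^z$.

**Convex comparisons in ii) and iii).** Take $\alpha=1$ in ii) and $\alpha=\delta_2$ in iii). For $K>0$ define
$$
f_K(\delta)=\mathbb E\big[(U_\alpha(V_\delta)-U_\alpha(K))^+\big].
$$
This is finite exactly when $\max(\alpha,0)\in I_\delta$. By Fubini's theorem, for $z>\max(\alpha,0)$,
$$
\int_0^\infty f_K(\delta)K^{z-\alpha-1}\,\mathrm dK=\frac{\mathbb E[V_\delta^z]}{z(z-\alpha)}.\tag{B.1}
$$

Take $\delta'<\delta''$ near a point where $f_K$ is finite, and take $z$ in a small interval just above $\max(\alpha,0)$. By (3.5),
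$$
\int_0^\infty\big(f_K(\delta'')-f_K(\delta')\big)K^{z-\alpha-1}\,\mathrm dK=\int_{\delta'}^{\delta''}\frac{z-\delta}{z-\alpha}\,\frac{\mathcal G_\delta(z)}{1-\delta}\,\mathrm d\delta.\tag{B.2}
$$
The right side belongs to $\mathcal P$ on that interval. In ii) this follows from the hypothesis and (3.5). In iii) we use in addition that $\frac{z-\delta}{z-\alpha}=1+\frac{\alpha-\delta}{z-\alpha}$ with $\alpha\ge\delta$.

Uniqueness of Laplace transforms and continuity in $K$ now give $f_K(\delta')\le f_K(\delta'')$. The continuation argument yields $f_K(\delta_1)\le f_K(\delta_2)$ for every $K$.

A nondecreasing convex function on the range of $U_\alpha$ is a decreasing limit of functions that are a constant plus a positive mixture of the functions $(\,\cdot-U_\alpha(K))^+$. The negative parts of $U_\alpha(V_{\delta_i})$ are integrable, since $I_{\delta_i}$ contains $0$ and $\delta_i$. Monotone convergence therefore gives (DW) in ii), and the first half of (DS) in iii).

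**Concave comparison in iii).** Take $\alpha=\delta_1$ and
$$
f_K(\delta)=\mathbb E\big[(U_\alpha(K)-U_\alpha(V_\delta))^+\big].
$$
This is finite exactly when $\min(\alpha,0)\in I_\delta$. Formulas (B.1) and (B.2) now hold for $z$ just below $\min(\alpha,0)$. There $\frac{z-\delta}{z-\alpha}=1+\frac{\delta-\alpha}{\alpha-z}$ belongs to $\mathcal P$.

As before, $f_K(\delta_1)\le f_K(\delta_2)$ for every $K$. The positive parts of $U_\alpha(V_{\delta_i})$ are integrable. The corresponding approximation of nondecreasing concave functions gives the second half of (DS). $\square$
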